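\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title[An almost riskless capital guarantee]{Optimal investment-consumption and life insurance with an almost riskless capital guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A policyholder whose net contributions must earn the riskless rate up to every date cannot hold a risky asset. We study what she gains, over a finite horizon $T$, when the guaranteed rate is lowered by a small spread $\eps$. The market is a jump-diffusion with a stochastic factor and a bounded Sharpe ratio. The utility satisfies the Inada conditions and a growth bound, and the optimal riskless plan is assumed to keep wealth positive. We identify the derivative of the gain at $\eps=0$, which may be infinite. It is finite if the risk premium is nonnegative and the jumps are downward and bounded away from zero. For constant coefficients with a nonzero premium and no jumps against it, we find an exact equivalent of the gain, which in money units does not depend on preferences, income or mortality. Up to a logarithmic power it is $\eps\exp(\theta\sqrt{2T\ln(1/\eps)})$, where $\theta$ is the Sharpe ratio relative to the diffusive volatility. If the volatility instead grows like the $q$-th power of an Ornstein--Uhlenbeck factor, any nonzero constant exposure of the asset to the factor noise lowers the power of $\ln(1/\eps)$ in the exponent from $1/2$ to $1/(2+2q)$.
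\end{abstract}

\maketitle

\section{Introduction}

Richard \cite{Richard} added life insurance to the consumption-investment problem of Merton \cite{Merton}. Lower bounds on wealth were studied by Tepl\'a \cite{Tepla} and El Karoui {\it et al.} \cite{EJL}, and Jensen and S{\o}rensen \cite{JS} examined the welfare cost of a minimum rate guaranteed at maturity. Kronborg and Steffensen \cite{KS} considered a policyholder whose wealth must at all times cover her net contributions, accumulated at a guaranteed rate $r^{(g)}\leq r$. Guambe and Kufakunesu \cite{GK} placed this guarantee in a market with jumps and stochastic volatility.

At the end point $r^{(g)}=r$ the guarantee forbids all risky investment. It is therefore natural to ask what a small concession $r^{(g)}=r-\eps$ is worth. Expansions for a small income stream, such as that of Anthropelos {\it et al.} \cite{AKS}, do not answer this question, because they perturb a positive initial capital. Here the capital available for risk taking starts at zero. It is fed by a stream that depends on the policyholder's own spending, and she cannot borrow against that stream.

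In this paper, we compute the gain $\Delta(\eps)$ asymptotically, in units of initial wealth and over all admissible strategies. We assume that the Sharpe ratio is bounded and that the optimal riskless plan has positive discounted wealth $K_0$; the full assumptions are ${\bf(A_1)}$--${\bf(A_3)}$ below. Theorem \ref{thm:slope} shows that $\Delta(\eps)/\eps$ converges to $\int_0^TK_0(t)(\Gamma(t)-1)dt$, where $\Gamma(t)\leq\infty$ is the largest expected discounted value of a unit invested at time $t$ with limited liability. We then treat three cases. Let $a$ be the risk premium, $v$ the diffusive variance, $\gamma$ the jump size, $\lambda$ the jump intensity, $x$ the initial wealth and $L=\ln(1/\eps)$.

\begin{itemize}
\item If $a\geq0$ and $\sup\gamma<0$, the limit is finite. For Lipschitz coefficients, we give a necessary and sufficient condition for constant proportion portfolio insurance (CPPI) with multiplier $1/|\gamma|$ to attain it (Theorem \ref{thm:crash}).
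\item If $a\neq0$, $v$ and $\gamma$ are constant and $a\gamma\geq0$, then, with $\theta=|a|/\sqrt v$,
\begin{equation}\label{main}
\Delta(\eps)\sim\frac{\eps x}{\theta}\sqrt{\frac{2T}{L}}\;\exp\Bigl(\theta\sqrt{2TL}-\frac{\theta^2T}{2}\Bigr)\Bigl(\frac{e^2vT}{2\gamma^2L}\Bigr)^{\lambda a\gamma T/(2v)},
\end{equation}
the last factor being $1$ when $\gamma=0$ (Theorem \ref{thm:constant}).
\item Suppose that $a\neq0$ is constant, $a\gamma\geq0$, and $v$ grows like the power $2q>0$ of an Ornstein--Uhlenbeck factor, to whose noise the asset has a constant exposure $\beta$. Then $\ln(\Delta(\eps)/\eps)$ is of order $L^{1/2}$ if $\beta=0$ and of order $L^{1/(2+2q)}$ if $\beta\neq0$. We find both constants (Theorem \ref{thm:sv}).
\end{itemize}

The closest earlier results concern a single stake in a complete market. In the Black--Scholes model, the largest probability of turning $\eps$ into $1$ by time $T$ is $\mathcal N(\mathcal N^{-1}(\eps)+\theta\sqrt T)$, where $\mathcal N$ is the normal distribution function (Kulldorff \cite{Kulldorff}, Browne \cite{Browne}, F\"ollmer and Leukert \cite{FL}). The exponential factor in \eqref{main} can already be read from that formula. The other factors come from the income stream and from the jumps. For CPPI and the limit that jumps put on leverage, see Black and Perold \cite{BP}, Liu {\it et al.} \cite{LLP} and Cont and Tankov \cite{CT}. Rokhlin and Schachermayer \cite{RS} relate the finiteness of a best expected return under limited liability to lower bounds on martingale densities.

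Our method compares the problem with Merton's problem for a relative risk aversion that tends to zero with $\eps$. The link between power utility and the probability of reaching a target is familiar from long horizon problems (Pham \cite{Pham}), and the limits in which risk aversion tends to infinity or to one were studied by Nutz \cite{Nutz}. In the second case above, we show that the comparison loses not even a constant factor. We do not use the option based strategies of \cite{KS,GK}.

Section 2 describes the model, and Section 3 treats the guarantee with zero spread. Section 4 contains the general bounds, the derivative at zero and the three cases. Section 5 concludes.

\section{The Financial Model}

Let the filtration $(\mathcal F_t)_{t\leq T}$ be the augmented filtration of three independent processes: Brownian motions $W_1,W_2$ and a Poisson process $N$ with intensity $\lambda>0$. Put $\tilde N(t)=N(t)-\lambda t$. A bank account pays the rate $r(t)$. A non-traded factor $Z$, with a deterministic initial value, and a risky asset $S$ satisfy
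\begin{align*}
dZ(t)&=\eta(Z(t))dt+dW_1(t),\\
dS(t)&=S(t-)\bigl[\alpha\,dt+\beta\,dW_1(t)+\sigma\,dW_2(t)+\gamma\,dN(t)\bigr],
\end{align*}
where $\alpha,\beta,\sigma,\gamma$ are evaluated at $(t,Z(t))$. This is the market of \cite{GK} with a constant intensity and with uncorrelated $W_1,W_2$, so that $\beta$ carries the dependence between $S$ and $Z$. We write
$$
a=\alpha-r+\lambda\gamma,\qquad v=\beta^2+\sigma^2,\qquad dR=a\,dt+\beta\,dW_1+\sigma\,dW_2+\gamma\,d\tilde N .
$$
The policyholder has initial wealth $x>0$, income rate $\ell(t)$, force of mortality $\mu(t)$, time preference rate $\rho(t)$ and utility $U$. We make the following assumptions.

\begin{itemize}
\item[${\bf(A_1)}$] The functions $r,\rho,\mu,\ell$ are deterministic and continuous, with $\mu>0$ and $\ell\geq0$. The function $\eta$ is Lipschitz. The functions $\alpha,\beta,\sigma,\gamma$ are continuous, $\alpha,\beta,\gamma$ are bounded, $\gamma>-1$ and $\inf v>0$.
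\item[${\bf(A_2)}$] $U$ is $C^1$ and strictly concave on $(0,\infty)$, with $U'(0+)=\infty$ and $U'(\infty)=0$. For some $\delta\in(0,1)$, the ratio $U(\xi)/(1+\xi^\delta)$ is bounded above. We set $U(0)=U(0+)$.
\end{itemize}

All power utilities and the logarithm satisfy ${\bf(A_2)}$. By ${\bf(A_1)}$, $\theta_*:=\sup|a|/\sqrt v$ is finite. Define
$$
D(t)=e^{-\int_0^t(r+\mu)du},\qquad w(t)=e^{-\int_0^t(\rho+\mu)du},\qquad g(t)=\frac1{D(t)}\int_t^TD\ell\,du .
$$

A strategy consists of a consumption rate $c\geq0$, a sum insured $p\geq0$ and an amount $\pi$ held in $S$. They are predictable, with $\int_0^T(c+p+\pi^2)dt<\infty$ a.s. For a spread $\eps\geq0$, the wealth $X$ and the guaranteed amount $k$ of \cite[Section 4]{GK} solve
\begin{align*}
dX&=[(r+\mu)X+\ell-c-\mu p]dt+\pi\,dR,& X(0)&=x,\\
dk&=[(r-\eps+\mu)k+\ell-c-\mu p]dt,& k(0)&=x .
\end{align*}
After averaging over the independent time of death, the realized utility is
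$$
\cU=\int_0^Tw\,[U(c)+\mu U(p)]dt+w(T)U(X(T)).
$$

\begin{definition}
A strategy is admissible if $X\geq k$ and $X+g\geq0$ on $[0,T]$, and $\E[\cU^-]<\infty$. The supremum of $\E[\cU]$ over admissible strategies is denoted by $V(\eps)$.
\end{definition}

Put $K=Dk$ and $G(t)=\int_0^tD\pi\,dR$. The product rule gives
\begin{gather}
\int_0^TD(c+\mu p)dt+D(T)X(T)=x+g(0)+G(T),\label{budget}\\
K(t)=xe^{-\eps t}+\int_0^te^{-\eps(t-u)}D(\ell-c-\mu p)du\;\leq\;\bar K(t):=x+\int_0^tD\ell\,du,\label{K}\\
D(t)(X(t)-k(t))=G(t)+\eps\int_0^tK\,du.\label{cushion}
\end{gather}
Thus the discounted cushion \eqref{cushion} starts at zero, receives the income $\eps K$, and must stay nonnegative.

\section{The fully guaranteed problem}

Let $c_0(t)=(U')^{-1}(yD(t)/w(t))$, where $y>0$ is the unique number for which
$$
\int_0^TD(1+\mu)c_0\,dt+D(T)c_0(T)=x+g(0).
$$
The {\it riskless plan} is $\pi=0$, $c=p=c_0$. Its terminal wealth is $c_0(T)$, and we denote its utility by $\cU_0$. Our last assumption is that this plan does not borrow.

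\begin{itemize}
\item[${\bf(A_3)}$] $K_0(t):=x+\int_0^tD[\ell-(1+\mu)c_0]du>0$ for all $t\in[0,T]$.
\end{itemize}

Since $K_0(0)$ and $K_0(T)$ are positive, ${\bf(A_3)}$ holds if $\ell=0$, and more generally if a period of saving is followed by a period of dissaving. From now on, ${\bf(A_1)}$--${\bf(A_3)}$ are in force.

Let $K_\eps$ be the function \eqref{K} for $c=p=c_0$. Then $K_\eps\to K_0$ uniformly and $K_0(t)-K_\eps(t)=\eps\int_0^tK_\eps du$. We take $\eps$ so small that $0<K_\eps\leq K_0$. In particular, the riskless plan is admissible. Define
$$
b_t(\xi)=U(c_0(t))+U'(c_0(t))(\xi-c_0(t))-U(\xi)\geq0 .
$$

\begin{lemma}\label{lem:compare}
Every admissible strategy satisfies
\begin{equation}\label{bregman}
\cU-\cU_0=yG(T)-\mathcal B,\qquad \mathcal B:=\int_0^Tw\,[b_t(c)+\mu b_t(p)]dt+w(T)b_T(X(T))\geq0 .
\end{equation}
Moreover, there is a constant $A\geq1$, independent of $\eps$ and of the strategy, such that
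\begin{equation}\label{power}
\cU-\cU_0\leq yA^s\,(G(T)^+)^{1-s},\qquad 0<s\leq1-\delta .
\end{equation}
\end{lemma}

\begin{proof}
The identity follows from $wU'(c_0)=yD$ and \eqref{budget}. By ${\bf(A_2)}$, H\"older's inequality and \eqref{budget}, $\cU$ is at most a constant times $1+(x+g(0)+G(T))^\delta$. We use this bound when $G(T)\geq1$ and \eqref{bregman} otherwise. For some $A_1\geq1$, we obtain
$$
\cU-\cU_0\leq y\min\{G(T)^+,\,A_1(G(T)^+)^\delta\}.
$$
The minimum is at most the geometric mean with weight $s/(1-\delta)$ on the second term. This gives \eqref{power} with $A=A_1^{1/(1-\delta)}$.
\end{proof}

\begin{proposition}
$V(0)=\cU_0$.
\end{proposition}

\begin{proof}
Since $\theta_*<\infty$, the stochastic exponential of $-\int(a/v)(\beta\,dW_1+\sigma\,dW_2)$ defines an equivalent measure, under which $G$ is a local martingale. For $\eps=0$, \eqref{cushion} gives $G\geq0=G(0)$. Hence $G=0$, and \eqref{bregman} gives $\cU\leq\cU_0$.
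\end{proof}

The number $y$ is the marginal utility of initial wealth in the riskless problem. Accordingly, we define the {\it value of the spread} by
$$
\Delta(\eps)=\frac{V(\eps)-V(0)}{y}\geq0 .
$$

\section{The restricted control problem}

Throughout this section, $\eps\downarrow0$ and $L=\ln(1/\eps)$. The letter $C$ denotes positive constants that depend neither on $\eps$ nor on the strategy.

\begin{definition}
A multiplier is a predictable process $m$ with $\int_0^Tm^2dt<\infty$ a.s. and $1+m\gamma\geq0$. The fund $\cE^m(t,\cdot)\geq0$ is the solution on $[t,T]$ of $d\cE=\cE_-\,m\,dR$ that starts from $1$. We put
$$
\Gamma(t,\Lambda)=\sup_m\E[\cE^m(t,T)\wedge e^\Lambda],\qquad\Gamma(t)=\sup_m\E[\cE^m(t,T)]\in[1,\infty].
$$
\end{definition}

Both functions are nonincreasing in $t$, since $m$ may vanish initially. Also $\Gamma(t,\Lambda)\uparrow\Gamma(t)$ as $\Lambda\to\infty$. For $0\leq s<1$, It\^o's formula gives
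\begin{equation}\label{factor}
\cE^m(t,u)^{1-s}=M(u)\exp\int_t^uf_s(m)\,du',
\end{equation}
where
\begin{equation}\label{fs}
f_s(m)=(1-s)\Bigl(am-\frac s2vm^2\Bigr)+\lambda\chi_s(m\gamma),\qquad\chi_s(\xi)=(1+\xi)^{1-s}-1-(1-s)\xi\leq0 .
\end{equation}
Here the local martingale $M\geq0$ is the stochastic exponential, started at time $t$, of
$$
\int(1-s)m(\beta\,dW_1+\sigma\,dW_2)+\int[(1+m\gamma)^{1-s}-1]d\tilde N .
$$
It is a martingale if $m$ and $v$ are bounded. It is also a martingale if $m$ is bounded and adapted to $W_1$, as one sees by conditioning on $W_1$ and using the boundedness of $\beta$ and $\gamma$.

When $M$ is a martingale, let $d\PP^M=M(T)d\PP$. By Girsanov's theorem, the processes
$$
B_1=W_1-(1-s)\int m\beta\,du,\qquad B_2=W_2-(1-s)\int m\sigma\,du
$$
are independent $\PP^M$-Brownian motions, and $N$ has intensity $\lambda(1+m\gamma)^{1-s}$ under $\PP^M$. Here $m$ is taken to vanish before $t$.

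Since $f_s\leq\theta_*^2/(2s)$ and $\E[M(T)]\leq1$, we always have
\begin{equation}\label{moment}
\E[\cE^m(t,T)^{1-s}]\leq\exp\bigl(\theta_*^2T/(2s)\bigr),\qquad0<s<1 .
\end{equation}

\begin{lemma}\label{lem:rep}
Let $H$ be an adapted nondecreasing process on $[0,T]$, either continuous or a deterministic right-continuous step function, and put $H(0-)=0$. If $G+H$ is bounded below by a positive constant, there is a multiplier $m$ such that
$$
G(T)+H(T)=\int_{[0,T]}\cE^m(t,T)\,dH(t).
$$
\end{lemma}

\begin{proof}
Put $m=D\pi/(G+H)_-$. Almost surely $N$ and $H$ have no common jump, so a jump of $N$ multiplies $G+H$ by $1+m\gamma$. The predictable set $\{1+m\gamma\leq0\}$ is therefore not charged by $dN$. Since $\lambda>0$, it is $dt\otimes d\PP$-null, and we redefine $m=0$ on it. Now $\cE^m(0,\cdot)>0$ and $d(G+H)=(G+H)_-m\,dR+dH$. Variation of constants gives the formula.
\end{proof}

The next proposition bounds the value of the stream in terms of single stakes.

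\begin{proposition}\label{prop:bounds}
{\rm(a)} Let $H(t)=\sum_{t_i\leq t}\omega_i$ be a finite sum with deterministic $t_i\in[0,T)$ and $\omega_i>0$. Suppose that $\inf_{t\leq T}\{H(t)-\eps\int_0^t\bar K\,du\}>0$. Then, for $0<s\leq1-\delta$,
\begin{equation}\label{upper}
\Delta(\eps)\leq A^s\sum_i\omega_i^{1-s}\sup_m\E[\cE^m(t_i,T)^{1-s}].
\end{equation}
{\rm(b)} Let $n=\lfloor L\rfloor$ and $L'=L-2\ln L$. Then
\begin{equation}\label{lower}
\frac{\Delta(\eps)}\eps\geq(1-o(1))\int_{T/n}^TK_0(t)\Gamma(t,L')dt-\int_0^TK_0(t)dt-o(1).
\end{equation}
\end{proposition}

\begin{proof}
(a) By \eqref{K} and \eqref{cushion}, Lemma \ref{lem:rep} applies to every admissible strategy. It gives $G(T)^+\leq\sum_i\omega_i\cE^m(t_i,T)$. Now use \eqref{power} and the subadditivity of $\xi\mapsto\xi^{1-s}$.

(b) For $1\leq i<n$, let $t_i=iT/n$ and $\omega_i=\eps\int_{t_{i-1}}^{t_i}K_\eps dt$, where $t_0=0$. Choose any multipliers $m_i$. Take $c=p=c_0$, and invest the amount $\omega_i$ in the fund $\cE^{m_i}$ at time $t_i$. That is, choose $\pi$ so that
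$$
G(t)=\sum_{t_i\leq t}\omega_i\bigl(\cE^{m_i}(t_i,t)-1\bigr)\geq-\eps\int_0^tK_\eps\,du .
$$
By \eqref{cushion}, $DX\geq Dk=K_\eps>0$, so the strategy is admissible. It satisfies $\cU-\cU_0=y\psi(G(T))$, where
\begin{equation}\label{psi}
\psi(\xi)=\frac{w(T)}y\Bigl[U\Bigl(c_0(T)+\frac\xi{D(T)}\Bigr)-U(c_0(T))\Bigr].
\end{equation}
The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1$.

Put $\Sigma=\sum_i\omega_i\cE^{m_i}(t_i,T)$ and $\omega=\sum_i\omega_i\leq\eps\int_0^TK_0dt$. By concavity and monotonicity,
$$
\psi(G(T))\geq\psi(\Sigma)+\psi(-\omega)\geq L\psi(1/L)\,(\Sigma\wedge L^{-1})+\psi(-\omega).
$$
For small $\eps$ we have $\omega_i\leq\eps$, and so $\omega_ie^{L'}\leq1/(nL)$. Hence
$$
\Sigma\wedge L^{-1}\geq\sum_i\omega_i\bigl(\cE^{m_i}(t_i,T)\wedge e^{L'}\bigr).
$$
Taking expectations and optimizing each $m_i$, we get
$$
\Delta(\eps)\geq(1-o(1))\sum_i\omega_i\Gamma(t_i,L')-(1+o(1))\omega .
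$$
Since $K_0$ is positive and continuous, $\omega_i\geq(1-o(1))\eps\int_{t_i}^{t_i+T/n}K_0dt$ uniformly in $i$. The monotonicity of $\Gamma(\cdot,L')$ now yields \eqref{lower}.
\end{proof}

A single payment $\omega_0=\eps(T\bar K(T)+1)$ at time $0$ in \eqref{upper} gives
\begin{equation}\label{single}
\Delta(\eps)\leq C\eps\,e^{sL}\sup_m\E[\cE^m(0,T)^{1-s}],\qquad0<s\leq1-\delta .
\end{equation}
We combine this with \eqref{moment} and choose $s=\theta_*\sqrt{T/(2L)}$, or $s=1/L$ if $\theta_*=0$. The result is
\begin{equation}\label{universal}
\Delta(\eps)\leq C\eps\exp\bigl(\theta_*\sqrt{2TL}\bigr).
\end{equation}

\begin{theorem}\label{thm:slope}
Under ${\bf(A_1)}$--${\bf(A_3)}$,
$$
\lim_{\eps\downarrow0}\frac{\Delta(\eps)}\eps=\int_0^TK_0(t)\bigl(\Gamma(t)-1\bigr)dt\in[0,\infty].
$$
\end{theorem}

\begin{proof}
In \eqref{lower} we may replace $L'$ by any fixed $\Lambda$. Letting $\eps\to0$ and then $\Lambda\to\infty$ gives the lower bound. For the upper bound we may assume that $\int_0^T\Gamma\,dt<\infty$. Define
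$$
F(t)=\operatorname*{ess\,sup}_m\E[\cE^m(t,T)\mid\mathcal F_t]\geq1,\qquad0<t\leq T .
$$
Multipliers can be pasted on sets of $\mathcal F_t$, so this family is directed upwards and $\E[F(t)]=\Gamma(t)$. Using multipliers that vanish initially, we see that $F$ is a supermartingale. We replace it by its right-continuous regularization, which changes $F(t)$ for at most countably many $t$.

Fix an admissible strategy and $\iota>0$. Lemma \ref{lem:rep} with $H(t)=\iota+\eps\int_0^tK^+du$ gives a multiplier $m$, depending on $\iota$, such that
$$
G(T)+\eps\int_0^TK^+dt+\iota-\iota\cE^m(0,T)=\eps\int_0^TK^+(t)\cE^m(t,T)dt .
$$
The right side is nonnegative, and its mean is at most $\eps\E\int_0^TK^+Fdt$. By \eqref{moment} with $s=1/2$, $\iota\cE^m(0,T)\to0$ in probability as $\iota\to0$. Fatou's lemma therefore gives
\begin{equation}\label{EG}
\E[G(T)]\leq\eps\,\E\int_0^TK^+(F-1)dt\leq C\eps .
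\end{equation}

For each $\eps$, choose an admissible strategy with $\E[\cU]\geq\max\{\cU_0,V(\eps)-\eps^2\}$. By \eqref{bregman} and \eqref{EG}, $\E[\mathcal B]\leq C\eps$. For $0<\iota<\min c_0$, strict concavity gives $\min_tb_t(c_0(t)-\iota)>0$. Since $b_t$ decreases on $[0,c_0(t)]$, it follows that $(c_0(t)-\xi)^+\leq\iota+C_\iota b_t(\xi)$ for all $t$ and all $\xi\geq0$. Consequently,
$$
Y:=\int_0^TD\bigl[(c_0-c)^++\mu(c_0-p)^+\bigr]dt\longrightarrow0\quad\text{in }L^1 .
$$
By \eqref{K}, $K^+\leq K_0+(Y\wedge\bar K(T))$. Inserting this in \eqref{EG} and using \eqref{bregman}, we obtain
$$
\frac{\Delta(\eps)}\eps\leq\frac\eps y+\int_0^TK_0(\Gamma-1)dt+\E\Bigl[(Y\wedge\bar K(T))\int_0^T(F-1)dt\Bigr].
$$
The last term tends to zero by dominated convergence.
\end{proof}

\subsection{Results on the downward jump case}

Suppose that $a\geq0$ and $\sup\gamma<0$. The constraint on multipliers then reads $m\leq\bar m:=1/|\gamma|$. By the {\it maximal CPPI strategy} we mean
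$$
c=p=c_0,\qquad\pi(t)=\bar m(t,Z(t))\,(X(t-)-k(t)).
$$
We call it {\it first order optimal} if its expected utility is $V(\eps)-o(\eps)$.

When $r,\alpha,\beta,\gamma$ are Lipschitz, define
$$
\Phi(t,z)=\E\Bigl[\exp\int_t^T(a\bar m)(u,\hat Z(u))du\Bigr],\qquad d\hat Z=(\eta+\beta\bar m)du+dW_1,\quad\hat Z(t)=z .
$$
The drift is Lipschitz, the diffusion coefficient is $1$, and the potential $a\bar m$ is bounded and Lipschitz. By the Feynman--Kac theorem (see \cite{HS}), $\Phi$ is bounded and continuous, is $C^{1,2}$ for $t<T$, and solves
\begin{equation}\label{FK}
\Phi_t+\tfrac12\Phi_{zz}+\eta\Phi_z+\bar m\,(a\Phi+\beta\Phi_z)=0,\qquad\Phi(T,\cdot)=1 .
\end{equation}

\begin{theorem}\label{thm:crash}
Suppose that $a\geq0$ and $\sup\gamma<0$. Then the limit in Theorem \ref{thm:slope} is finite. If, in addition, $r,\alpha,\beta,\gamma$ are Lipschitz, the maximal CPPI strategy is first order optimal if and only if
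\begin{equation}\label{criterion}
a\Phi+\beta\Phi_z\geq0\quad\text{on }[0,T)\times\mathbb R .
\end{equation}
In that case $\Gamma(t)=\E[\Phi(t,Z(t))]$.
\end{theorem}

\begin{proof}
Since $f_0(m)=am\leq a\bar m$, \eqref{factor} shows that $\Gamma$ is bounded.

Under the maximal CPPI strategy, the discounted cushion at time $t$ is $\eps\int_0^tK_\eps(u)\cE^{\bar m}(u,t)du\geq0$. The strategy is thus admissible, and
$$
G(T)=\eps\int_0^TK_\eps(t)\bigl(\cE^{\bar m}(t,T)-1\bigr)dt .
$$
With $\psi$ as in \eqref{psi}, dominated convergence gives
$$
\frac{\E[\cU]-\cU_0}{y\eps}=\frac{\E[\psi(G(T))]}\eps\longrightarrow\int_0^TK_0(t)\bigl(\E[\cE^{\bar m}(t,T)]-1\bigr)dt .
$$
By Theorem \ref{thm:slope}, first order optimality is equivalent to $\Gamma(t)=\E[\cE^{\bar m}(t,T)]$ for almost every $t$.

By It\^o's formula and \eqref{FK}, the nonnegative process $\cE^m(t,u)\Phi(u,Z(u))$, $u\geq t$, has drift
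$$
\cE^m(t,u)\,(m-\bar m)\,(a\Phi+\beta\Phi_z).
$$
If $m$ is bounded and adapted to $W_1$, this process is dominated by a multiple of the martingale $M$ in \eqref{factor} with $s=0$, so it is of class (D). Taking $m=\bar m$ gives $\E[\cE^{\bar m}(t,T)]=\E[\Phi(t,Z(t))]$. Under \eqref{criterion}, the process is a supermartingale for every multiplier, and so $\Gamma(t)=\E[\Phi(t,Z(t))]$.

If \eqref{criterion} fails, then $a\Phi+\beta\Phi_z<0$ on an open rectangle $(t_1,t_2)\times J$ with $0<t_1<t_2<T$. Let $m=0$ when $(u,Z(u))$ lies in this rectangle, and $m=\bar m$ otherwise. The drift is then nonnegative. For $t\leq t_1$ it is positive on a set of positive measure, because with positive probability $Z$ spends time in $J$ during $(t_1,t_2)$ and $N$ has no jump. Hence $\Gamma(t)>\E[\Phi(t,Z(t))]$ for all $t\leq t_1$.
\end{proof}

\noindent{\bf Remark.} Condition \eqref{criterion} holds if $\beta=0$, or if $a/|\gamma|$ does not depend on $z$. For constant $a\geq0$ and $\gamma<0$, we have $\Gamma(t)=e^{a(T-t)/|\gamma|}$ and
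$$
\Delta(\eps)=\eps\int_0^TK_0(t)\bigl(e^{a(T-t)/|\gamma|}-1\bigr)dt+o(\eps).
$$
The condition can also fail. Let $\beta$ and $\gamma$ be negative constants, and let $a=a(z)\not\equiv0$ vanish for $z\leq0$. For $t<T$ we have $\Phi(t,\cdot)>1$ and $\Phi(t,-\infty)=1$. So $\Phi_z>0$ at some $z<0$, and \eqref{criterion} fails there.

\subsection{Results on the constant coefficient case}

Now let $a\neq0$, $v$ and $\gamma$ be constant, with $a\gamma\geq0$. Replacing $(R,\pi)$ by $(-R,-\pi)$ changes the signs of $a,\beta,\sigma,\gamma$, and no proof uses the condition $\gamma>-1$. We may therefore assume that $a>0$ and $\gamma\geq0$. Put
$$
\theta=\frac a{\sqrt v},\qquad j=\frac{a\gamma}v,\qquad m_s=\frac a{sv},\qquad\Psi_s=\sup_{m:\,1+m\gamma\geq0}f_s(m).
$$

\begin{lemma}\label{lem:Psi}
As $s\downarrow0$,
$$
\Psi_s=\frac{\theta^2}{2s}-\frac{\theta^2}2+\lambda j\ln\frac{es}j+o(1),
$$
where the logarithmic term is absent if $j=0$. Moreover, $f_s(m)=\Psi_s+o(1)$ uniformly for $|m-m_s|\leq s^{-1/4}$.
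\end{lemma}

\begin{proof}
Completing the square in \eqref{fs} gives
$$
f_s(m)=(1-s)\Bigl[\frac{\theta^2}{2s}-\frac{sv}2(m-m_s)^2\Bigr]+\lambda\chi_s(m\gamma).
$$
The function $\chi_s$ is concave, and $|\chi_s'(\xi)|\leq s\ln(1+\xi)$ for $\xi\geq0$. Bounding $\chi_s$ by its tangent at $m_s\gamma=j/s$, we get
$$
f_s(m)-f_s(m_s)\leq Cs\ln(1/s)|m-m_s|-(1-s)\frac{sv}2(m-m_s)^2\leq Cs\ln^2(1/s).
$$
The bound on $\chi_s'$ also gives $|f_s(m)-f_s(m_s)|\leq Cs^{1/2}$ for $|m-m_s|\leq s^{-1/4}$. Finally, for $j>0$,
$$
\chi_s(j/s)=(1+j/s)\bigl[(1+j/s)^{-s}-1\bigr]+j=-j\ln(j/s)+j+O(s\ln^2(1/s)).\qedhere
$$
\end{proof}

\begin{theorem}\label{thm:constant}
Suppose that $a\neq0$, $v$ and $\gamma$ are constant and that $a\gamma\geq0$. Then the ratio of the two sides of \eqref{main} tends to $1$ as $\eps\downarrow0$.
\end{theorem}

\begin{proof}
Choose $s=\theta\sqrt{T/(2L)}$, so that $sL=\theta^2T/(2s)$ and $s\ln L\to0$. By Lemma \ref{lem:Psi}, the assertion is equivalent to
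\begin{equation}\label{goal}
\Delta(\eps)\sim\eps x\,\frac{2s}{\theta^2}\,e^{sL+T\Psi_s}.
\end{equation}

{\it Step 1: the upper bound.} Let $n=\lfloor L\rfloor$, $h=T/n$ and $t_i=ih$. Apply \eqref{upper} with $\omega_i=\eps h(\bar K(t_{i+1})+h)$ for $0\leq i<n$. We have $A^s\omega_i^{-s}\leq(1+o(1))e^{sL}$ uniformly in $i$. By \eqref{factor}, $\E[\cE^m(t_i,T)^{1-s}]\leq e^{(T-t_i)\Psi_s}$. Hence
$$
\Delta(\eps)\leq(1+o(1))\,\eps\,e^{sL+T\Psi_s}\sum_{i=0}^{n-1}h(\bar K(t_{i+1})+h)e^{-t_i\Psi_s}.
$$
Since $\Psi_s\to\infty$, $h\Psi_s\to0$ and $\bar K(0)=x$, the sum is asymptotic to $x/\Psi_s\sim2sx/\theta^2$.

{\it Step 2: a single stake.} Fix $\vartheta>0$ and let $t=\vartheta s$. We show that
\begin{equation}\label{stake}
\Gamma(t,L')\geq(1-o(1))\,e^{sL+(T-t)\Psi_s}.
\end{equation}
Consider a multiplier $m=m_s+\phi$ on $(t,T]$ with $|\phi|\leq s^{-1/4}$, and write $\cE=\cE^m(t,T)$. Let $W=\int(\beta\,dW_1+\sigma\,dW_2)/\sqrt v$. Under $\PP^M$, the process $B=W-(1-s)\sqrt v\int m\,du$ is a Brownian motion. If $\hat N$ denotes $N$ compensated under $\PP^M$, then
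$$
\ln\cE=\int_t^T\varphi_s(m)du+\sqrt v\int_t^Tm\,dB+\int_t^T\ln(1+m\gamma)d\hat N,
$$
where
$$
\varphi_s(m)=(a-\lambda\gamma)m+(\tfrac12-s)vm^2+\lambda(1+m\gamma)^{1-s}\ln(1+m\gamma).
$$
Uniformly for $|m-m_s|\leq s^{-1/4}$,
$$
s\varphi_s'(m)=a+O(s^{3/4}),\qquad s\sqrt v\,m=\theta+O(s^{3/4}).
$$
The integral against $\hat N$, multiplied by $s$, has variance $O(s\ln^2(1/s))$. Also $s\varphi_s(m_s)=\theta^2/(2s)+O(\ln(1/s))$, so the deterministic number
$$
\kappa_s:=sL'-(T-t)s\varphi_s(m_s)
$$
is $O(\ln(1/s))$. These estimates give
\begin{equation}\label{steer}
s(\ln\cE-L')=-\kappa_s+a\int_t^T\phi\,du+\theta(B(T)-B(t))+o(1),
\end{equation}
where the error tends to zero in $L^2(\PP^M)$, uniformly in $\phi$.

We choose $\phi$ to cancel the fluctuation in \eqref{steer}. Fix $\iota>0$ and put $\tau=s^{1/8}$. Let $\phi=0$ on $(t,T-\tau]$. Then $B(T-\tau)-B(t)$ is a function of the increment of $W$ over that interval, and does not depend on the later values of $\phi$. On $(T-\tau,T]$, let $\phi$ be
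$$
\frac{\kappa_s-\iota-\theta(B(T-\tau)-B(t))}{a\tau},
$$
truncated to $[-s^{-1/4},s^{-1/4}]$. Since $s^{-1/4}\tau=s^{-1/8}$ dominates $\ln(1/s)$, the truncation is inactive with $\PP^M$-probability tending to one. The remaining increment $B(T)-B(T-\tau)$ has variance $\tau\to0$. Thus $s(\ln\cE-L')\to-\iota$ in $\PP^M$-probability. By \eqref{factor} and Lemma \ref{lem:Psi},
$$
\E[\cE\wedge e^{L'}]\geq\E^M\Bigl[\cE^s\,e^{\int_t^Tf_s(m)du}\mathbf 1_{\{\ln\cE\leq L'\}}\Bigr]\geq(1-o(1))\,e^{sL'-2\iota+(T-t)\Psi_s}.
$$
Since $s(L-L')\to0$ and $\iota$ is arbitrary, \eqref{stake} follows.

{\it Step 3: the lower bound.} Substitute $t=\vartheta s$ in \eqref{lower}. We have $T/(ns)\to0$, $K_0(\vartheta s)\to x$ and $s\Psi_s\to\theta^2/2$. By \eqref{stake} and Fatou's lemma,
$$
\liminf_{\eps\downarrow0}\frac{1}{se^{sL+T\Psi_s}}\int_{T/n}^TK_0(t)\Gamma(t,L')dt\geq x\int_0^\infty e^{-\vartheta\theta^2/2}d\vartheta=\frac{2x}{\theta^2}.
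$$
The other terms in \eqref{lower} are negligible, because $se^{sL+T\Psi_s}\to\infty$. This proves \eqref{goal}.
\end{proof}

\noindent{\bf Remark.} Only the spread collected in an initial period of length of order $L^{-1/2}$ contributes to \eqref{main}. During that period the guaranteed amount is still close to $x$, which explains why $U$, $\rho$, $\mu$ and $\ell$ do not appear.

\subsection{Results on the stochastic volatility case}

We finally assume the following.

\begin{itemize}
\item[${\bf(A_4)}$] $\eta(z)=-\kappa z$ with $\kappa\geq0$. The coefficients $a\neq0$ and $\beta$ are constant, and $a\gamma\geq0$ everywhere. The variance $v$ depends only on $z$, and $v(z)\sim v_\infty|z|^{2q}$ as $|z|\to\infty$, for some $q>0$ and $v_\infty>0$.
\end{itemize}

Put $\nu=1/(2+2q)$. For $h\geq0$ in $L^2[0,T]$, define
$$
\zeta_h(t)=\Bigl((1+q)\int_0^te^{-\kappa(1+q)(t-u)}h(u)du\Bigr)^{2\nu},\qquad\mathcal I=\sup_{h\geq0,\ \|h\|_2\leq1}\Bigl\{\zeta_h(T)+\kappa\int_0^T\zeta_h\,dt\Bigr\}.
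$$
By the Cauchy--Schwarz inequality, $0<\mathcal I<\infty$, and $\mathcal I=((1+q)\sqrt T)^{2\nu}$ when $\kappa=0$.

\begin{theorem}\label{thm:sv}
Under ${\bf(A_1)}$--${\bf(A_4)}$, as $\eps\downarrow0$,
$$
\ln\frac{\Delta(\eps)}\eps\sim
\begin{cases}
|a|\,\Bigl(\dfrac{2TL}{\min v}\Bigr)^{1/2},&\text{if }\beta=0,\\[3mm]
\dfrac{|a|}{|\beta|}\,\mathcal I\,\Bigl(\dfrac{2\beta^2L}{v_\infty}\Bigr)^{1/(2+2q)},&\text{if }\beta\neq0 .
\end{cases}
$$
\end{theorem}

\begin{proof}
As before, we may assume that $a>0$ and $\gamma\geq0$. Given $m$ and $s$ for which $M$ is a martingale, let $O$ solve $dO=-\kappa O\,dt+dB_1$ with $O(0)=Z(0)$. The law of $O$ under $\PP^M$ depends on neither $m$ nor $s$, and $\sup_t|O(t)|$ has all exponential moments.

{\it Step 1: the upper bound.} For $\beta=0$ this is \eqref{universal}, so let $\beta\neq0$. We estimate the supremum in \eqref{single}. By stopping $m$ along a localizing sequence and using Fatou's lemma, we may assume that $M$ is a martingale. Put
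$$
\phi=(1-s)m,\qquad Q=\frac12\int_0^T\phi^2v(Z)dt .
$$
By \eqref{fs}, $\int_0^Tf_s(m)dt\leq a\int_0^T\phi\,dt-sQ$. Moreover $Z=\zeta+O$, where $\zeta'=-\kappa\zeta+\beta\phi$ and $\zeta(0)=0$. In particular,
\begin{equation}\label{intphi}
\beta\int_0^T\phi\,dt=\zeta(T)+\kappa\int_0^T\zeta\,dt .
\end{equation}

Fix $0<v_1<v_\infty$, and choose $z_1$ such that $v(z)\geq v_1|z|^{2q}$ for $|z|\geq z_1$. We argue path by path. Define
$$
\Xi=z_1+\sup_t|O(t)|,\qquad\xi=(|\zeta|-\Xi)^+,\qquad h=|\beta\phi|\sqrt{v(Z)/v_1}.
$$
Where $\xi>0$, we have $|Z|\geq\xi+z_1$, and hence $\xi^q|\beta\phi|\leq h$. There we also have $\xi'\leq-\kappa\xi+|\beta\phi|$ almost everywhere. Therefore, almost everywhere on $[0,T]$,
$$
(\xi^{1+q})'\leq-\kappa(1+q)\xi^{1+q}+(1+q)h .
$$
It follows that $|\zeta|\leq\zeta_h+\Xi$. The map $h\mapsto\zeta_h$ is homogeneous of degree $2\nu$, and $\|h\|_2^2=2\beta^2Q/v_1$. So \eqref{intphi} gives
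$$
a\int_0^T\phi\,dt\leq C_1Q^\nu+C\Xi,\qquad C_1:=\frac a{|\beta|}\,\mathcal I\,\Bigl(\frac{2\beta^2}{v_1}\Bigr)^\nu .
$$
Choose $s=\nu C_1L^{\nu-1}$, which tends to zero. By concavity, $C_1Q^\nu-sQ\leq C_1L^\nu-sL$. Then \eqref{factor} yields
$$
\E[\cE^m(0,T)^{1-s}]\leq e^{C_1L^\nu-sL}\,\E^M[e^{C\Xi}].
$$
By \eqref{single}, $\Delta(\eps)\leq C\eps e^{C_1L^\nu}$. Let $v_1\uparrow v_\infty$ to obtain the upper bound.

{\it Step 2: deterministic multipliers.} Fix $t_0\in(0,T)$ and a bounded deterministic $\phi\geq0$ that vanishes on $[0,t_0]$. Let $m=\Theta\phi$, where $\Theta\to\infty$ will be chosen of order $L^{1/2}$ if $\beta=0$ and of order $L^\nu$ if $\beta\neq0$. Write $\cE=\cE^m(t_0,T)$ and use \eqref{factor} with $s=0$. Keeping only $t\in[t_0/2,t_0]$ in the first integral of \eqref{lower}, we get
\begin{equation}\label{lowsv}
\frac{\Delta(\eps)}\eps+C\geq\frac1C\,\Gamma(t_0,L')\geq\frac1C\exp\Bigl(a\Theta\int_0^T\phi\,dt\Bigr)\PP^M(\ln\cE\leq L').
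\end{equation}
Now $Z=\Theta\beta\zeta+O$, where $\zeta(t)=\int_0^te^{-\kappa(t-u)}\phi(u)du$. With $Q=\frac12\int_0^Tm^2v(Z)dt$, we have
$$
\ln\cE=Q+\int_0^Tm(\beta\,dB_1+\sigma\,dB_2)+\int_0^Tm(a-\lambda\gamma)dt+\int_0^T\ln(1+m\gamma)dN .
$$
Since $v(z)\leq C(1+|z|^{2q})$, we have $\E^M[Q]\leq CL$ in both cases. The Brownian integral is thus $O(\sqrt L)$ in $L^2(\PP^M)$. The intensity of $N$ is $O(\Theta)$, so the last two terms are $O(\Theta\ln\Theta)$ in $L^1(\PP^M)$. Hence
\begin{equation}\label{lln}
(\ln\cE-Q)/L\longrightarrow0\quad\text{in }\PP^M\text{-probability}.
\end{equation}

{\it Step 3: the lower bound for $\beta=0$.} Fix $v_1>\min v$ and $\iota\in(0,1)$. Take $\phi=\mathbf 1_{(t_0,T]}$ and $\Theta^2=2(1-\iota)L/(Tv_1)$. The event that $v(O)<v_1$ throughout $[t_0,T]$ has a positive probability that does not depend on $\eps$. On this event $Q\leq(1-\iota)L$. By \eqref{lln}, the probability in \eqref{lowsv} stays bounded away from zero. So $\ln(\Delta(\eps)/\eps)\geq a\Theta(T-t_0)-C$. Let $t_0\downarrow0$, $\iota\downarrow0$ and $v_1\downarrow\min v$.

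{\it Step 4: the lower bound for $\beta\neq0$.} Take $h\geq0$ with $0<\|h\|_2\leq1$. The function $\zeta_h$ vanishes on some interval $[0,t_1]$ and is positive on $(t_1,T]$. Put $\phi_*=h\zeta_h^{-q}\mathbf 1_{(t_1,T]}$. Then $\zeta_h'=-\kappa\zeta_h+\phi_*$ almost everywhere, and integration gives
$$
\int_0^T\phi_*dt=\zeta_h(T)+\kappa\int_0^T\zeta_h\,dt,\qquad\zeta_h(t)=\int_0^te^{-\kappa(t-u)}\phi_*(u)du .
$$
In Step 2, take $\phi=(\phi_*\wedge t_0^{-1})\mathbf 1_{(t_0,T]}$. Then $\zeta\leq\zeta_h$, and so $\int_0^T\phi^2\zeta^{2q}dt\leq\|h\|_2^2\leq1$. For $\iota\in(0,1)$, choose
$$
\Theta=\frac1{|\beta|}\Bigl(\frac{2(1-\iota)\beta^2L}{v_\infty}\Bigr)^\nu,\qquad\text{so that}\qquad\tfrac12v_\infty|\beta|^{2q}\Theta^{2+2q}=(1-\iota)L .
$$
For every continuous path $O$, the function $\Theta^{-2q}v(\Theta\beta\zeta+O)$ converges uniformly to $v_\infty|\beta\zeta|^{2q}$. Hence, in $\PP^M$-probability,
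$$
\frac QL\longrightarrow(1-\iota)\int_0^T\phi^2\zeta^{2q}dt<1 .
$$
By \eqref{lln}, the probability in \eqref{lowsv} tends to one. So $\ln(\Delta(\eps)/\eps)\geq a\Theta\int_0^T\phi\,dt-C$. Let $t_0\downarrow0$ and $\iota\downarrow0$, and take the supremum over $h$.
\end{proof}

\noindent{\bf Remark.} For $\kappa=0$, $\beta\neq0$ and $v(z)\sim v_\infty z^2$, the theorem reads
$$
\ln\frac{\Delta(\eps)}\eps\sim|a|\Bigl(\frac{8T\ln(1/\eps)}{\beta^2v_\infty}\Bigr)^{1/4}.
$$
The discontinuity at $\beta=0$ has a simple cause. A small cushion becomes large only along paths on which the asset does exceptionally well. If $\beta=0$, the factor can stay near the point of lowest volatility along those paths. If $\beta\neq0$, the same paths drive the factor far out, to where volatility is high.

\section{Conclusion}

We studied the value of lowering a guaranteed return slightly below the riskless rate. With a nonnegative premium and downward jumps bounded away from zero, this value is linear to first order. With constant coefficients, a nonzero premium and no adverse jumps, it has infinite slope and the exact equivalent \eqref{main}. Under ${\bf(A_4)}$ the slope is again infinite, and the growth rate changes as soon as the asset is exposed to the factor noise.

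In the last case we determined only the leading term of $\ln(\Delta(\eps)/\eps)$. In the last two cases the expansions are in powers of $\ln(1/\eps)$, and we claim no numerical accuracy at commercial spreads. Riskless plans that borrow, unbounded Sharpe ratios and an unbounded exposure $\beta$ are not covered.

\end{document}
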